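# Exact Sampling Conditions for Threshold Behavior in Asynchronous Discrete-Time SIS Epidemics

Claude

*Autonomous unpublished manuscript*

## Abstract

The Euler discretization of the networked susceptible-infected-susceptible (SIS) model is well posed when every agent satisfies $h\delta_i\le1$ and $h\sum_j\beta_{ij}\le1$. The standard global convergence theorem above the epidemic threshold requires the *sum* of these two numbers to be at most $1$. We study well-posed, strongly connected networks whose agents may update at different times, shorten their steps, and use outdated information. We determine exactly which agent-wise bounds on the two numbers guarantee threshold behavior for all such networks and schedules. Threshold behavior means extinction at or below the threshold and, above it, a stable endemic state that attracts every trajectory that ever infects an agent with $h\delta_i<1$. The criterion is an inequality along a scalar recursion.

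In particular, within the well-posed range, $h(\delta_i+\sum_j\beta_{ij})\le3/2$ suffices, and $3/2$ is the best constant. If only $h\delta_i$ is restricted further, its best bound lies between $7/8$ and $8/9$. Sufficiency covers the usual synchronous model with any nonzero initial state, while necessity uses asynchronous schedules. We also identify the only networks on which the healthy-state theorem of Paré *et al.* fails.

## I. Introduction

A networked SIS model is specified by healing rates $\delta_i$ and infection rates $\beta_{ij}$. In continuous time, on a strongly connected network, the virus dies out at or below a spectral threshold and otherwise approaches a unique endemic state [2]. A discrete-time model also has a sampling parameter $h$. This paper asks how large $h$ can be before that behavior is lost.

In [1], Paré *et al.* study the Euler discretization on strongly connected networks under the conditions
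$$h\delta_i\le1,\qquad h\sum_j\beta_{ij}\le1\qquad\text{for all }i.\tag{1}$$
Their Theorem 1 states that the healthy state is globally asymptotically stable at or below the threshold. Above the threshold, they prove that an endemic state exists but do not establish its stability. In [3], Prasse and Van Mieghem prove convergence to the endemic state from positive initial states below it, assuming
$$h\Big(\delta_i+\sum_j\beta_{ij}\Big)\le1\qquad\text{for all }i.\tag{2}$$
In [4], the work closest to ours, Liu *et al.* obtain convergence from every nonzero initial state under (2), and propose relaxing (2) as future work. The global endemic results for two viruses [5] and for hypergraphs [6] retain conditions of this form. The healthy state has also been studied with periodic rates [7] and time-varying delays [8].

Condition (2) makes the update map order preserving, whereas (1) does not. Our main result, Theorem 2, covers both sides of the threshold and does not need order preservation. It gives a necessary and sufficient condition for an agent-wise sampling rule within (1) to guarantee threshold behavior on every strongly connected network under every asynchronous schedule. For the synchronous model, it implies that (2) can be replaced by (1) together with either
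$$\sqrt{2h\textstyle\sum_j\beta_{ij}}\le1+\sqrt{1-h\delta_i}\ \text{ for all } i,\qquad\text{or}\qquad h\delta_i\le\tfrac78\ \text{ for all } i.$$

Our class of schedules, and the idea of proving necessity with an unfavorable schedule, come from the theory of asynchronous iterations [9], [10]. Tracking lower and upper bounds together is standard there and for monotonically decomposable maps [11]. The new ingredients are an identity for the harmonic mean of these bounds and a family of convex sets of intervals. Together they reduce oscillations of any amplitude on any network to infinitesimal oscillations on a path.

Section II introduces the models. Section III proves the two stability theorems. Section IV derives explicit bounds on $h$, and Section V discusses the scope of the results.

### A. Notation

A superscript $k$ denotes time. Vector inequalities are entrywise, and $x\gg y$ means $x_i>y_i$ for all $i$. The all-zero and all-one vectors are $\mathbf 0$ and $\mathbf 1$. As in [1], $s_1(M)$ is the largest real part of an eigenvalue of $M$; for nonnegative $M$ it is the spectral radius. We identify a point $(l,u)$ of the triangle $\mathcal T=\{0\le l\le u\le1\}$ with the interval $[l,u]$. The *diagonal* of $\mathcal T$ is the set $\{l=u\}$.

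## II. SIS Models

The synchronous model of [1] is
$$x^{k+1}=x^k+h\big((I-X^k)B-D\big)x^k,\tag{3}$$
where $X^k=\operatorname{diag}(x^k)$, $B=[\beta_{ij}]$ and $D=\operatorname{diag}(\delta_i)$. Put
$$W=[w_{ij}]=hB,\quad d_i=h\delta_i,\quad a_i=1-d_i,\quad \sigma_i=\sum_jw_{ij},\quad M=I-hD+hB.$$
We call $(d_i,\sigma_i)$ the *type* of agent $i$. With
$$f_i(x,y)=a_ix+(1-x)y=y-(y-a_i)x,$$
model (3) reads $x_i^{k+1}=f_i(x_i^k,(Wx^k)_i)$.

The asynchronous model is
$$x_i^{k+1}=(1-\theta_i^k)x_i^k+\theta_i^kf_i(x_i^k,y_i^k),\qquad y_i^k=\sum_jw_{ij}\,x_j^{\kappa_{ij}(k)}.\tag{4}$$
A *schedule* is any choice of numbers $\theta_i^k\in[0,1]$ and integers $0\le\kappa_{ij}(k)\le k$ such that $\sum_k\theta_i^k=\infty$ and $\kappa_{ij}(k)\to\infty$ for all $i,j$. Thus agent $i$ takes an Euler step of length $h\theta_i^k$, and delays may be unbounded. An *on/off schedule* has $\theta_i^k\in\{0,1\}$ and no delays, that is, $\kappa_{ij}(k)=k$.

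**Remark 1.** Model (3) is the on/off schedule with $\theta_i^k\equiv1$. Every statement proved for all schedules therefore applies to (3).

## III. Analysis

The following assumptions, which are those of [1], hold throughout.

**Assumption 1.** We have $n\ge2$, $h>0$, $x^0\in[0,1]^n$, and all rates are nonnegative.

**Assumption 2.** The inequalities (1) hold.

**Assumption 3.** The network is strongly connected, so $B$ is irreducible.

Since $f_i(x,y)$ is a convex combination of $a_i$ and $y$, every trajectory of (4) stays in $[0,1]^n$. We call an equilibrium $z$ of (3) *stable* if for every $\varepsilon>0$ there is $\eta>0$ such that $\|x^0-z\|_\infty<\eta$ implies $\|x^k-z\|_\infty\le\varepsilon$ for all $k$ and all schedules.

### A. The Healthy State

Call a network *exceptional* if every agent has type $(1,1)$. In that case $M=W$ is stochastic and $s_1(M)=1$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $s_1(M)\le1$. Then $\mathbf0$ is stable.*

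*(a) If the network is not exceptional, every trajectory of (4) converges to $\mathbf0$, under every schedule.*

*(b) If the network is exceptional, every trajectory of (3) converges to $\mathbf0$ if and only if $W$ is primitive.*

The proof uses two lemmas on the range of a trajectory.

**Definition 1.** Let $\mathbf0\le L\le U\le\mathbf1$, $l=WL$ and $u=WU$. The pair $(L,U)$ is an *envelope* if $[L_i,U_i]\subseteq f_i([L_i,U_i]\times[l_i,u_i])$ for all $i$. Equivalently,
$$L_i\ge\min\{f_i(L_i,l_i),f_i(U_i,l_i)\},\qquad U_i\le\max\{f_i(L_i,u_i),f_i(U_i,u_i)\}.\tag{5}$$

**Lemma 1.** *For any trajectory of (4), the entrywise limits $L=\liminf x^k$ and $U=\limsup x^k$ form an envelope.*

*Proof.* All limit points of $y_i^k$ lie in $[l_i,u_i]$. For $k>m$, the state $x_i^k$ is a convex combination of $x_i^m$ and the values $f_i(x_i^j,y_i^j)$, $m\le j<k$. The weight of $x_i^m$ is $\prod_{m\le j<k}(1-\theta_i^j)$, which tends to $0$. Hence $L_i\ge\liminf f_i(x_i^k,y_i^k)$ and $U_i\le\limsup f_i(x_i^k,y_i^k)$. Continuity of $f_i$ gives the claim. ∎

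**Lemma 2.** *Let $(L,U)$ be an envelope. Fix an agent and omit its index.*

*(a) If $u\le a$, then $(d+l)L\ge l$ and $(d+u)U\le u$.*

*(b) If $u>a$, then $U\le u-(u-a)L$.*

*(c) If $l\le a$, then $L\ge l$. If $l>a$, then $L\ge l-(l-a)U$.*

*Proof.* The slope of $f(\cdot,y)$ is $a-y$. Its sign determines which terms attain the minimum and maximum in (5). ∎

*Proof of Theorem 1.* Let $v\gg\mathbf0$ and $\xi\gg\mathbf0$ be right and left Perron vectors of $M$, with $\xi^\top\mathbf1=1$. Since $f_i(x,y)\le a_ix+y$ and $Mv\le v$, the bound $x^0\le\varepsilon v$ implies $x^k\le\varepsilon v$ for all $k$. This proves stability.

(a) Take the envelope of Lemma 1. Lemma 2 gives $d_iU_i\le u_i$, with strict inequality if $u_i>0$ and $d_i<1$. On the other hand,
$$\sum_i\xi_i(u_i-d_iU_i)=(s_1(M)-1)\,\xi^\top U\le0.$$
Thus $u_i=d_iU_i$ for all $i$. If $U\ne\mathbf0$, irreducibility forces $U\gg\mathbf0$ and $u\gg\mathbf0$. Then every $d_i$ equals $1$ and $s_1(M)=1$. It follows that $\xi^\top W\mathbf1=1$, so every $\sigma_i$ equals $1$ and the network is exceptional.

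(b) If $W$ is not primitive, it permutes the indicator vectors of its cyclic classes. These have disjoint supports, so they form a nonconstant periodic orbit of (3).

If $W$ is primitive, then $W^m\to\mathbf1\xi^\top$. From $x^{k+1}=Wx^k-X^kWx^k$, the sequence $\xi^\top x^k$ decreases to some $c$, and $X^kWx^k\to\mathbf0$. Hence $x^{k+m}-W^mx^k\to\mathbf0$ for each fixed $m$, which gives $x^k\to c\mathbf1$. Now $X^kWx^k\to\mathbf0$ forces $c=0$. ∎

**Remark 2.** Theorem 1 of [1] omits the exception in (b). For a concrete example, take $n=2$ and $h=\delta_1=\delta_2=\beta_{12}=\beta_{21}=1$, with no self-loops. Then (3) alternates between $(1,0)$ and $(0,1)$. For all networks other than the exceptional, nonprimitive ones, the statement of [1] stands.

### B. Both Sides of the Threshold

The next fact is known [1], [2]. We include its short proof to cover zero healing rates.

**Proposition 1.** *If $s_1(M)>1$, then (3) has exactly one nonzero equilibrium $x^*$ in $[0,1]^n$, and $x^*\gg\mathbf0$.*

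*Proof.* By irreducibility, nonzero equilibria are positive. They are the positive fixed points of the order-preserving map $G_i(x)=(Wx)_i/(d_i+(Wx)_i)$. A Perron vector $v$ of $M$ satisfies $Wv\gg hDv$, so $G(\varepsilon v)\ge\varepsilon v$ for small $\varepsilon>0$. The iterates of $\varepsilon v$ then increase to a fixed point.

If $x,x'$ are positive fixed points and $\mu=\max_ix_i/x_i'>1$, then $x\le G(\mu x')\ll\mu x'$, a contradiction. Exchanging $x$ and $x'$ gives uniqueness. ∎

When $s_1(M)>1$, some agent has $d_i<1$. Call a trajectory *seeded* if $x_i^k>0$ for some $k$ and some $i$ with $d_i<1$. A trajectory that is not seeded cannot converge to $x^*$.

Every trajectory of (3) with $x^0\ne\mathbf0$ is seeded. Indeed, take a shortest directed path from the support of $x^k$ to $\{i:d_i<1\}$. If its length is positive, its second agent has state $0$ and positive input, so the distance decreases at the next step.

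**Definition 2.** A network has the *threshold property* if the following hold.

- If $s_1(M)\le1$, then $\mathbf0$ is stable and attracts every trajectory under every schedule.
- If $s_1(M)>1$, then $x^*$ is stable and attracts every seeded trajectory under every schedule.

**Definition 3.** A *sampling rule* is a nonempty set $\mathcal A\subseteq[0,1]\times(0,1]$ such that $(d,\sigma)\in\mathcal A$ implies $[0,d]\times(0,\sigma]\subseteq\mathcal A$. A network *obeys* $\mathcal A$ if all its types lie in $\mathcal A$.

For example, (1) and (2) each define a sampling rule. For a type $c=(d,\sigma)$ with $d>0$, put
$$F_c(t)=\frac{\sigma t}{d+\sigma t},\qquad \pi_c(t)=\frac{2-d-\sigma t}{d},\qquad 0<t<1.$$

**Theorem 2.** *Under Assumptions 1–3, the following are equivalent for a sampling rule $\mathcal A$.*

*(i) Every network obeying $\mathcal A$ has the threshold property.*

*(ii) No directed cycle obeying $\mathcal A$ has a nonconstant periodic trajectory in $(0,1)^n$ under a periodic on/off schedule.*

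*(iii) For every $N\ge1$, all types $c_1,\dots,c_N\in\mathcal A$ with positive first entries, and every $t_0\in(0,1)$,*
$$\prod_{j=1}^N\pi_{c_j}(t_{j-1})\ge1-t_0,\qquad\text{where }t_j=F_{c_j}(t_{j-1}).\tag{6}$$

We call (iii) the *chain condition*. To interpret it, note that an agent whose neighbors sit at level $t$ has equilibrium level $F_c(t)$. It multiplies a small alternating relative perturbation by $1/\pi_c(t)$. An agent at equilibrium level $t_0$ multiplies a small constant relative perturbation by $1-t_0$. So (6) says that no path of agents of the first kind overcomes the damping of one agent of the second kind.

The proof rests on an identity for a single agent, followed by four results that assume the chain condition.

Let $0<d\le1$, $a=1-d$ and $0<l\le u\le1$, with $u<1$ or $d<1$. The equations
$$l'=l-(l-a)u',\qquad u'=u-(u-a)l'\tag{7}$$
describe the period-two response to an input alternating between $l$ and $u$. Since $\Delta=1-(u-a)(l-a)>0$, they have a unique solution $P_d(l,u)=(l',u')$. It satisfies
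$$\begin{aligned}\Delta l'&=l(1-u)+au,&\Delta(u'-l')&=d(u-l),\\ \Delta(1-u')&=d(1+a-u),\qquad&\Delta(1-l')&=d(1+a-l).\end{aligned}\tag{8}$$
In particular, $0<l'\le u'<1$.

Define the *contrast* and *harmonic mean* of an interval by
$$\tau=\frac{u-l}{u+l},\qquad H=\frac{2ul}{u+l}.$$
For $\rho\ge0$ and $r=\rho/(2+\rho)$, direct rearrangement gives
$$u\le(1+\rho)l\iff\tau\le r,\qquad u(1-l)\le(1+\rho)\,l(1-u)\iff\tau\le r(1-H).\tag{9}$$

**Lemma 3.** *Let $(l,u)$ have contrast $\tau$ and harmonic mean $q$, and put $b=2-d-q$. The contrast and harmonic mean of $P_d(l,u)$ satisfy*
$$\tau'=\frac{d\tau}{b},\qquad\frac1{H'}=\frac{d+q}{q}+\frac{2d\,(q-2a)\,\tau^2}{q\,(b^2-d^2\tau^2)},\tag{10}$$
*and $b>d\tau$.*

*Proof.* Substituting $l=q/(1+\tau)$ and $u=q/(1-\tau)$ in (8) gives
$$(l',u')=\frac{q\,(b-d\tau,\ b+d\tau)}{b(d+q)-d(1+a)\tau^2}.$$
The denominator equals $(1-\tau^2)\Delta>0$, so $l'>0$ gives $b>d\tau$. The first formula in (10) is immediate. The second follows using $d(d+q)-(1+a)b=2(q-2a)$. ∎

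Thus a positive contrast grows exactly when $q>2a$. In exactly that regime, $H'$ lies below its zero-amplitude value $q/(d+q)$, which reduces later amplification. This is why an infinitesimal condition controls finite oscillations.

From here through Lemma 6, fix a network obeying a rule that satisfies the chain condition. We first observe that
$$(1,\sigma)\in\mathcal A\ \Longrightarrow\ \sigma\le\tfrac12.\tag{11}$$
Indeed, for $N$ copies of this type, the product in (6) is $1-(\sigma+\dots+\sigma^N)t_0+O(t_0^2)$. Hence $\sigma+\dots+\sigma^N\le1$ for all $N$.

Let $\mathcal C$ be the finite set of the network's types with $d>0$. Call $c=(d,\sigma)\in\mathcal C$ *active* at $J=(l,u)\in\mathcal T$ if $\sigma l>a$. In that case set $E_c(J)=P_d(\sigma J)$, which is defined by (11). For $\rho\ge0$, let
$$\begin{aligned}K^0_\rho&=\{(l,u)\in\mathcal T:u-l\le\rho l\},\\ K_\rho^{N+1}&=\{J\in K_\rho^N:E_c(J)\in K_\rho^N\text{ for every }c\text{ active at }J\},\end{aligned}$$
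and $K_\rho=\bigcap_NK_\rho^N$. So $J\in K_\rho$ exactly when $J$ and all its images under successive active maps lie in $K^0_\rho$. The sets $K_\rho$ increase with $\rho$ and are invariant under active maps.

**Lemma 4.** *The sets $K_\rho^N$ and $K_\rho$ are closed and convex and contain the diagonal. Consequently, each is closed under taking subintervals and under multiplication by scalars in $[0,1]$.*

*Proof.* The consequence holds because a subinterval of $(l,u)$ is a convex combination of $(l,u)$, $(l,l)$ and $(u,u)$, and because $(0,0)$ is on the diagonal.

The main claim is clear for $N=0$. Assume it for $N$. The numbers $l$, $u-l$, $1-u$ are barycentric coordinates on $\mathcal T$. Hence $K^N_\rho$ is the intersection of $\mathcal T$ with a family of half-planes
$$u-l\le\alpha l+\gamma(1-u),\qquad\alpha,\gamma\ge0.\tag{12}$$
For each of these and each $(d,\sigma)\in\mathcal C$, consider
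$$d(u-l)\le\alpha\big(l+(a-l)u\big)+\gamma d(1+a-u).\tag{13}$$
By (8), where $P_d$ is defined, (13) says that $P_d(l,u)$ satisfies (12). When $l\le a$, inequality (13) follows from (12) itself. Since $J\in K_\rho^N$ implies $\sigma J\in K_\rho^N$, the set $K_\rho^{N+1}$ consists of those $J\in K_\rho^N$ for which $\sigma J$ satisfies (13) for every type and every half-plane.

The diagonal satisfies (13), so it remains to show that (13) defines a closed convex subset of $\mathcal T$. If $\alpha a\ge d$, it holds everywhere, because $d(u-l)\le\alpha au$. Otherwise it reads $u\le Q(l)$, where
$$Q(l)=\frac{(d+\alpha)l+\gamma d(1+a)}{\alpha l+d-\alpha a+\gamma d},\qquad Q'(l)=\frac{(d-\alpha a)(d+\alpha+\gamma d)}{(\alpha l+d-\alpha a+\gamma d)^2}.$$
The derivative is nonincreasing, so $Q$ is concave. ∎

For $J\in\mathcal T$, let $J^\varepsilon=(1-\varepsilon)J+\varepsilon(0,1)$, an interval containing $J$. We say that $J$ has *slack* in $K_\rho$ if $J^\varepsilon\in K_\rho$ for some $\varepsilon\in(0,1)$. The same then holds for all smaller $\varepsilon$.

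**Lemma 5.** *Let $\rho>0$.*

*(a) The interval $(1,1)$ has slack in $K_\rho$. So does every interval with $0<l\le u<1$ and $u(1-l)\le(1+\rho)\,l(1-u)$.*

*(b) If $J$ has slack, so do its subintervals, its images under active maps, and the points $\mu J+(1-\mu)\tilde J$ with $\tilde J\in K_\rho$ and $0<\mu\le1$.*

*(c) If $J=(l,u)$ has slack, and $u<1$ or $l=u$, then $J\in K_{\rho'}$ for some $\rho'<\rho$.*

*Proof.* (a) Let $\psi(t_0)$ be the infimum of the products in (6) over all finite sequences from $\mathcal C$, including the empty product $1$. Then $\psi$ is nonincreasing on $(0,1)$, and
$$1-t\le\psi(t)=\min\Big\{1,\ \min_{c\in\mathcal C}\pi_c(t)\,\psi(F_c(t))\Big\}.\tag{14}$$
Each $\pi_c$ is positive and strictly decreasing, and each $F_c$ is increasing. Using a minimizing $c$ in (14), we obtain
$$\psi(t)<1\ \text{ and }\ t<t'<1\quad\Longrightarrow\quad\psi(t')<\psi(t).\tag{15}$$

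Put $r=\rho/(2+\rho)$ and $Z=\{(l,u):0<l\le u<1,\ \tau\le r\psi(H)\}$. Suppose $c$ is active at an interval $J$ with $0<l\le u<1$. Write $\tau',H'$ for the contrast and harmonic mean of $E_c(J)$. Lemma 3, with $q=\sigma H$, gives $\tau'=\tau/\pi_c(H)$. There are two cases.

- **Case A: $\sigma H\le2a$.** Then $\tau'\le\tau$. By (7) and $\sigma l>a$, both endpoints strictly decrease, so $H'<H$.
- **Case B: $\sigma H>2a$.** By (10), $H'\le F_c(H)$, strictly if $l<u$.

If $J\in Z$, Case A gives $\tau'\le r\psi(H)\le r\psi(H')$. Case B and (14) give $\tau'\le r\psi(F_c(H))\le r\psi(H')$. Thus $Z$ is invariant under active maps. Since $Z\subseteq K^0_\rho$ by (9), we conclude that $Z\subseteq K_\rho$.

Now let $J$ be as in (a). By (9), $\tau\le r(1-H)<r$, so $J^\varepsilon\in K_\rho^0$ for small $\varepsilon$. Every type active at $J^\varepsilon$ is active at $J$. For each $c$ active at $J$, we will find
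$$t\in(H',1)\quad\text{with}\quad\tau'<r\psi(t).\tag{16}$$
Continuity of $E_c$ and monotonicity of $\psi$ then give $E_c(J^\varepsilon)\in Z$ for small $\varepsilon$. Since $\mathcal C$ is finite, this proves $J^\varepsilon\in K_\rho$.

If $l=u$, then $\tau'=0$ and any $t\in(H',1)$ works. Suppose $l<u$. In Case A, take $t\in(H',H)$; then $\tau'\le r(1-H)<r(1-t)\le r\psi(t)$.

In Case B, take $t\in(H',F_c(H))$. If $\psi(t)<1$, then (14) and (15) give $\tau'\le r\psi(F_c(H))<r\psi(t)$. If $\psi(t)=1$, it suffices to show $\pi_c(H)>1-H$, that is, $(\sigma-d)H<2a$. For $a>0$ this follows from $\sigma-d\le a$, and for $a=0$ it follows from (11). This establishes (16).

(b) The statements on subintervals and convex combinations follow from Lemma 4. Let $c$ be active at $J$, and put $\hat l=\sigma l-a$ and $\hat u=\sigma u-a$, both in $(0,1)$. Solving (7) gives
$$E_c(J)=\Big(a+d\,\frac{\hat l(1-\hat u)}{1-\hat l\hat u},\ \ a+d\,\frac{\hat u(1-\hat l)}{1-\hat l\hat u}\Big).$$
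For small $\varepsilon$, the type $c$ remains active at $J^\varepsilon\in K_\rho$. Passing to $J^\varepsilon$ strictly decreases $\hat l$ and does not decrease $\hat u$. Hence $E_c(J^\varepsilon)\in K_\rho$ extends strictly beyond $E_c(J)$ at both ends, so $E_c(J)$ has slack.

(c) If $l=u$, then $J\in K_0$. For the other case, define $S_\lambda(l,u)=(l,l+\lambda(u-l))$ for $0<\lambda<1$. We show by induction that $S_\lambda K_\rho^N\subseteq K_{\lambda\rho}^N$. This is clear for $N=0$.

For any interval $V$, the same types are active at $V$ and at $S_\lambda V$. For such a type, let $\Delta$ and $\Delta_\lambda$ be the values of $\Delta$ at $\sigma V$ and $\sigma S_\lambda V$. Activity gives $\mu=\Delta/\Delta_\lambda\in(0,1]$. The formulas for $u'-l'$ and $1-l'$ in (8) yield
$$E_c(S_\lambda V)=\mu\,S_\lambda E_c(V)+(1-\mu)(1,1).$$
If $V\in K_\rho^{N+1}$, this point lies in $K_{\lambda\rho}^N$ by the induction hypothesis and Lemma 4. This completes the induction.

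Finally, if $l<u<1$ and $J$ has slack, then $V=(l,u+\varepsilon(1-u))\in K_\rho$ for some $\varepsilon>0$. Since $J=S_\lambda V$ for some $\lambda<1$, we get $J\in K_{\lambda\rho}$. ∎

**Proposition 2.** *Under the chain condition, every envelope with $L\gg\mathbf0$ has $L=U$.*

*Proof.* Let $J_i=(L_i,U_i)$. If $d_i=0$, Lemma 2(a) gives $J_i=(1,1)$. If $d_i>0$, then (5) and $f_i(x,y)\le1-d_ix$ give $U_i<1$. By Lemma 5(a), all $J_i$ lie in $K_\rho$ for large $\rho$. Let $\rho\ge0$ be the least such value; it exists because the defining inequalities are closed in $\rho$.

Suppose $\rho>0$. By Lemma 4,
$$\bar J_i=\sum_j\frac{w_{ij}}{\sigma_i}J_j\in K_\rho,\qquad(l_i,u_i)=\sigma_i\bar J_i\in K_\rho.$$
We show that every $J_i$ has slack.

First suppose $u_i\le a_i$. If $d_i=0$, then $J_i=(1,1)$ has slack. Otherwise Lemma 2(a) gives
$$J_i\subseteq(l',u')=\Big(\frac{l_i}{d_i+l_i},\frac{u_i}{d_i+u_i}\Big),\qquad\frac{u'(1-l')}{l'(1-u')}=\frac{u_i}{l_i}\le1+\rho.$$
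So $J_i$ has slack by Lemma 5(a) and (b).

At least one agent has $u_i\le a_i$. Indeed, if $U_i$ is the largest entry of $U$, then $u_i\le U_i$, whereas $u_i>a_i$ would give $U_i<u_i$ by Lemma 2(b).

Now suppose $u_i>a_i$ and that $J_j$ has slack for some $j$ with $w_{ij}>0$. Then $\bar J_i$ has slack. If $l_i\le a_i$, Lemma 2 gives $J_i\subseteq\sigma_i\bar J_i$. If $l_i>a_i$, it gives
$$L_i\ge l_i-(l_i-a_i)U_i,\qquad U_i\le u_i-(u_i-a_i)L_i.$$
Substituting each inequality into the other shows that $J_i\subseteq P_{d_i}(l_i,u_i)=E_{(d_i,\sigma_i)}(\bar J_i)$. In both cases $J_i$ has slack by Lemma 5(b).

By strong connectivity, all $J_i$ have slack. Lemma 5(c) now contradicts the minimality of $\rho$. Hence $\rho=0$ and $L=U$. ∎

**Lemma 6.** *Under the chain condition, if $s_1(M)>1$, every seeded trajectory has $\liminf x^k\gg\mathbf0$.*

*Proof.* We first bound the trajectory from above. The map $\Psi_i(x)=\max\{(Wx)_i,G_i(x)\}$ is continuous and order preserving, and it maps $\{x^*\le x\le\mathbf1\}$ into itself. Its iterates from $\mathbf1$ decrease to a fixed point $\bar x\ge x^*$. By Lemmas 1 and 2 and induction, $U=\limsup x^k$ lies below every iterate, so $U\le\bar x$. Put $\bar y=W\bar x\gg\mathbf0$. When $d_i=1$, we have $\bar x_i=\bar y_i\le\frac12$ by (11).

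Next, $x^k\gg\mathbf0$ for all large $k$. An agent with $d_i<1$ stays positive once it is positive, so some agent is positive from some time on. If agent $j$ has this property and $w_{ij}>0$, then $y_i^k>0$ for all large $k$. Also $f_i(x_i^k,y_i^k)>0$ for all large $k$, because $a_i>0$ or $U_i\le\frac12$. Since $\theta_i^k>0$ infinitely often, agent $i$ has the property too. Strong connectivity extends it to all agents.

Choose $\gamma<1$ with $\gamma(1+\bar y_i)>1$ for all $i$, and set $v_i=\bar x_i/(1-\gamma\bar x_i)$. Jensen's inequality gives $(Wv)_i\ge\bar y_i/(1-\gamma\bar y_i/\sigma_i)$. We claim that
$$(Wv)_i>d_iv_i\ \text{ if }d_i<1,\qquad(1-\bar x_i)(Wv)_i>v_i\ \text{ if }d_i=1.\tag{17}$$
There are three cases.

- If $d_i<1$ and $\bar x_i=\bar y_i$, then $(Wv)_i\ge v_i>d_iv_i$.
- If $d_i<1$ and $\bar x_i=\bar y_i/(d_i+\bar y_i)$, then $d_iv_i<\bar y_i\le(Wv)_i$.
- If $d_i=1$, the claim follows from $\sigma_i\le\frac12$ and $(1-\bar y_i)(1-\gamma\bar y_i)>1-2\gamma\bar y_i$. The latter holds by the choice of $\gamma$.

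Choose $k_0$ such that, for $k\ge k_0$, we have $x^k\gg\mathbf0$ and $(1-x_i^k)(Wv)_i\ge v_i$ whenever $d_i=1$. Choose $k_1\ge k_0$ such that all $\kappa_{ij}(k)\ge k_0$ for $k\ge k_1$. Take $\varepsilon>0$ so small that $x^k\ge\varepsilon v$ for $k_0\le k\le k_1$ and, whenever $d_i<1$,
$$\varepsilon(Wv)_i\le a_i,\qquad(1-\varepsilon v_i)(Wv)_i\ge d_iv_i.$$

Suppose $x^m\ge\varepsilon v$ for $k_0\le m\le k$, where $k\ge k_1$. Then $y_i^k\ge\varepsilon(Wv)_i$. For $d_i=1$, this gives $f_i(x_i^k,y_i^k)\ge\varepsilon v_i$ directly. For $d_i<1$,
$$f_i(x_i^k,y_i^k)\ge f_i\big(x_i^k,\varepsilon(Wv)_i\big)\ge f_i\big(\varepsilon v_i,\varepsilon(Wv)_i\big)\ge\varepsilon v_i.$$
Hence $x^{k+1}\ge\varepsilon v$, and induction completes the proof. ∎

*Proof of Theorem 2.*

**(iii) ⇒ (i).** By (11), the network is not exceptional, so Theorem 1 covers $s_1(M)\le1$. Let $s_1(M)>1$. By Lemmas 1 and 6 and Proposition 2, every seeded trajectory has a positive limit. By (5) this limit is an equilibrium, so it is $x^*$.

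Suppose $x^*$ is not stable. Then, for some $0<\varepsilon<\frac12\min_ix_i^*$, there are trajectories whose initial states tend to $x^*$ and which leave the closed $\varepsilon$-ball around $x^*$ in the maximum norm. Stop each at its first exit. Since $f_i$ is $1$-Lipschitz in each argument, the stopped trajectories stay within $2\varepsilon$ of $x^*$.

Take the entrywise minimum and maximum of each stopped trajectory, and pass to a subsequential limit $(L,U)$. Then $\mathbf0\ll L\le x^*\le U$ and $L\ne U$. Every state of agent $i$ is a convex combination of $x_i^0$ and earlier values of $f_i$. In the limit, $[L_i,U_i]$ therefore lies in the convex hull of $x_i^*$ and the interval $f_i([L_i,U_i]\times[l_i,u_i])$. That interval already contains $x_i^*=f_i(x_i^*,(Wx^*)_i)$. So $(L,U)$ is an envelope, contrary to Proposition 2.

**(i) ⇒ (ii).** Under (i), every trajectory in $(0,1)^n$ converges.

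**(ii) ⇒ (iii).** Suppose (6) fails for $t_0$ and $c_j=(d_j,\sigma_j)$, $1\le j\le N$. Define
$$J_0=(l_0,u_0)=(t_0,t_0+\varepsilon),\qquad J_j=(l_j,u_j)=P_{d_j}(\sigma_jJ_{j-1}).$$
As $\varepsilon\to0$, we have $J_j\to(t_j,t_j)$. By Lemma 3, for small $\varepsilon>0$,
$$\tau(J_N)=\frac{\tau(J_0)}{\prod_j\pi_{c_j}(H(J_{j-1}))}>\frac{\tau(J_0)}{1-H(J_0)}.$$
Fix such an $\varepsilon$. By (9),
$$\eta_-:=\frac{u_0}{(1-u_0)u_N}<\frac{l_0}{(1-l_0)l_N}=:\eta_+.$$

We now find a type that closes the loop. Consider an agent of type $(d,\eta d)$ whose only in-neighbor is frozen at $z$. Each update multiplies its displacement from $e(z)=\eta z/(1+\eta z)$ by $1-d(1+\eta z)$. For $\eta\in[\eta_-,\eta_+]$, let
$$A_+(\eta)=\frac{e(u_N)-u_0}{e(u_N)-l_0},\qquad A_-(\eta)=\frac{l_0-e(l_N)}{u_0-e(l_N)}.$$
These functions are continuous with values in $[0,1)$. The first vanishes only at $\eta_-$, and the second only at $\eta_+$. Set
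$$d_m^+(\eta)=\frac{1-A_+(\eta)^{1/m}}{1+\eta u_N},\qquad d_m^-(\eta)=\frac{1-A_-(\eta)^{1/m}}{1+\eta l_N}.$$
If $d=d_m^+(\eta)$ and $z=u_N$, then $m$ updates move the agent monotonically from $l_0$ to $u_0$. If $d=d_m^-(\eta)$ and $z=l_N$, they move it monotonically from $u_0$ to $l_0$.

For large $m$, the difference $d_m^+-d_m^-$ is positive at $\eta_-$ and negative at $\eta_+$. The two functions therefore have a common value $d_0>0$ at some $\eta$. Since $\max\{A_+,A_-\}$ is bounded away from zero, $d_0\to0$ as $m\to\infty$. Fix $m$ so large that $c_0=(d_0,\eta d_0)\le c_1$. Then $c_0\in\mathcal A$.

Take agents $(j,+)$ and $(j,-)$ of type $c_j$, for $0\le j\le N$. For $j\ge1$, the only in-neighbor of $(j,\pm)$ is $(j-1,\pm)$. The only in-neighbor of $(0,\pm)$ is $(N,\mp)$. This is a directed cycle obeying $\mathcal A$.

Start $(j,+)$ at $u_j$ and $(j,-)$ at $l_j$. Update the pair $(0,\pm)$ exactly $m$ times, which exchanges its two states. Then update the pairs $(j,\pm)$ once each, in the order $j=1,\dots,N$. By (7), each pair exchanges its states as well. Repeating this schedule gives a nonconstant periodic trajectory in $(0,1)^{2N+2}$, so (ii) fails. ∎

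## IV. Choosing the Sampling Parameter

We now evaluate the chain condition for specific rules. Assumptions 1–3 remain in force.

**Corollary 1.** *A network has the threshold property if*
$$\sqrt{2\sigma_i}\le1+\sqrt{1-d_i}\qquad\text{for all }i.\tag{18}$$
*In particular, it has the property if $h(\delta_i+\sum_j\beta_{ij})\le\frac32$ for all $i$. No constant larger than $\frac32$ guarantees the threshold property for all networks.*

*Proof.* Condition (18) defines a sampling rule. Its types satisfy $(d+\sigma t)(2-t)\le2$ for $t\in[0,1]$. Indeed, for $\sigma\le\frac12$ the left side is at most $(1+t/2)(2-t)\le2$. For $\sigma>\frac12$ it is at most $(2\sigma+d)^2/(4\sigma)$, which is at most $2$ by (18).

This inequality is equivalent to $1-t\le\pi_c(t)(1-F_c(t))$. Applying it successively along a chain gives (6).

If $d+\sigma\le\frac32$, then $2\sigma\le1+2a\le(1+\sqrt a)^2$, so (18) holds. Any larger constant admits a type $(1,\sigma)$ with $\sigma>\frac12$, and the chain condition fails by (11). ∎

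**Corollary 2.** *Let $\bar d,\bar\sigma\in(0,1]$. All networks with $h\delta_i\le\bar d$ and $h\sum_j\beta_{ij}\le\bar\sigma$ for every $i$ have the threshold property if and only if*
$$\prod_{j=0}^{N-1}\frac{2-\bar d-\bar\sigma t_j}{\bar d}\ge1-t_0,\qquad t_{j+1}=\frac{\bar\sigma t_j}{\bar d+\bar\sigma t_j},\tag{19}$$
*for all $N\ge1$ and $t_0\in(0,1)$. For $\bar d=1$, this holds exactly when $\bar\sigma\le\frac12$. For $\bar\sigma=1$, it holds when $\bar d\le\frac78$ and fails when $\bar d\ge\frac89$.*

*Proof.* Let $\Pi$ be the product in (6). Each $t_j$ is nondecreasing in $t_0$ and in the $\sigma$'s, and nonincreasing in the $d$'s. Hence $\Pi$ is nonincreasing in $t_0$ and in each $\sigma_j$. The relation $t_j/(1-t_j)=\sigma_jt_{j-1}/d_j$ gives
$$\frac{t_0}{1-t_0}\,\Pi=\frac{t_N}{1-t_N}\prod_{j=1}^N\frac{2-d_j-\sigma_jt_{j-1}}{\sigma_j(1-t_{j-1})}.\tag{20}$$
Since $2-d_j\ge\sigma_j$, the right side is nondecreasing in each of $t_0,\dots,t_N$. It follows that $\Pi$ is nonincreasing in each $d_j$ and that $t_0\Pi/(1-t_0)$ is nondecreasing in $t_0$. The constant chains of type $(\bar d,\bar\sigma)$ are therefore the worst ones, and Theorem 2 gives the equivalence.

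The case $\bar d=1$ follows from (11) and Corollary 1.

For $(\bar d,\bar\sigma)=(\frac89,1)$, take $t_0=\frac23$ and $N=4$. The product in (19) is
$$\frac12\cdot\frac{43}{56}\cdot\frac{587}{664}\cdot\frac{6883}{7256}<0.323<\frac13.$$

For $(\bar d,\bar\sigma)=(\frac78,1)$, the recursion is $t_{j+1}=8t_j/(7+8t_j)$ and the factors are $(9-8t_j)/7$. A factor is below $1$ exactly when $t_j>\frac14$, and $t_j\le\frac14$ implies $t_{j+1}\le\frac14$. So the least product $\psi(t_0)$, with the empty product allowed, is the product over those $j$ with $t_j>\frac14$.

As shown above, $\psi(t)$ is nonincreasing and $t\psi(t)/(1-t)$ is nondecreasing. A bound $\psi(t)\ge p\ge1-t$ at one point therefore proves $\psi(s)\ge1-s$ for all $s\in(0,1)$ with $1-p\le s\le tp/(1-t)$. The following evaluations use at most four factors each.

| $t$ | lower bound $p$ on $\psi(t)$ | range of $s$ covered |
|---|---|---|
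| 0.25 | 1 | (0, 0.333] |
| 0.45 | 0.668 | [0.332, 0.546] |
| 0.59 | 0.459 | [0.541, 0.660] |
| 0.68 | 0.351 | [0.649, 0.745] |
| 0.77 | 0.259 | [0.741, 0.867] |
| 0.85 | 0.189 | [0.811, 1) |

These ranges cover $(0,1)$. Monotonicity in $\bar d$ gives the remaining cases. ∎

**Remark 3.** For $\bar d<1$, condition (19) is a finite list of rational inequalities in $t_0$. While $\bar\sigma t_j>2(1-\bar d)$, we have $t_{j+1}\le t_j/(2-\bar d)$. Once this inequality on $t_j$ fails, all further factors are at least $1$.

Above the threshold, every nonzero synchronous trajectory is seeded. We therefore obtain the following for the model of [1].

**Corollary 3.** *Suppose that Assumptions 1–3 hold and that the network obeys a sampling rule satisfying the chain condition. For example, it suffices that (18) holds, or that $h\delta_i\le\frac78$ for all $i$. If $s_1(I-hD+hB)\le1$, then $\mathbf0$ is an asymptotically stable equilibrium of (3) attracting all of $[0,1]^n$. Otherwise $x^*$ is an asymptotically stable equilibrium of (3) attracting all of $[0,1]^n\setminus\{\mathbf0\}$.*

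## V. Conclusion

For strongly connected networks satisfying (1), we have characterized the agent-wise sampling rules under which the spectral threshold determines the limiting behavior for every asynchronous schedule. The result extends the healthy-state theorem of [1] to seeded trajectories above the threshold, and it raises the constant in (2) from $1$ to $3/2$. We have also corrected the critical case of that theorem.

The necessity statement concerns all networks obeying a rule and all schedules. We do not claim that the chain condition is necessary for a particular network, or for the synchronous schedule alone. Natural next steps are to find the exact rules for undirected networks and to obtain convergence rates under bounded delays.
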